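# The exact price of an imperfect gold standard for the weighted Youden index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic rules are often built against a reference test whose error rates are unknown. When sensitivity and specificity are weighted unequally, the best rule is then not identified, and existing guarantees rely on further assumptions. We determine exactly how much is lost without them. For arbitrary biomarker distributions and any class of rules of finite Vapnik–Chervonenkis dimension, including sparse linear combinations, we give a formula for the limiting minimax regret and an estimator that attains it. The loss is of second order. If the weight is $\pi$ and the best rule has weighted Youden index $J$ close to one, the loss in the index is asymptotic to $|2\pi-1|(1-J)^2/\{32\pi(1-\pi)\}$, however weak the reference, provided it is informative. Not knowing $J$ doubles this leading constant, and the doubling cannot be avoided. We also find the finite-sample minimax rate, up to a logarithm, when some subjects have verified disease status.

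## 1 Introduction

A missed diagnosis and a false alarm seldom have the same cost. The weighted Youden index (Li et al., 2013) reflects this by giving weight $\pi$ to sensitivity and $1-\pi$ to specificity. Sun et al. (2025) proposed selecting and combining biomarkers by maximizing it. In many studies, however, disease status is recorded only through an imperfect reference test.

Suppose the reference and the biomarkers are independent given the true status. When $\pi=1/2$, the reference can be treated as if it were correct (Menon et al., 2015; Sun, Li and Zhou, 2024). For other weights this fails, and Sun et al. (2025) close by asking how biomarkers should then be selected and combined. The obstacle is one of identification: two populations can produce the same data and have different optimal rules.

Existing approaches fall into two groups. The first supplies extra information or structure. Examples are known error rates (Natarajan et al., 2013; Yao et al., 2023), several conditionally independent tests (Hui and Walter, 1980; Hall and Zhou, 2003), and density ratio models (Chang et al., 2026; Zhang et al., 2026).

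The second group assumes *mutual irreducibility*, meaning that neither group's distribution contains the other as a mixture component. Blanchard et al. (2016) prove consistency under this condition, and Scott (2015) and Reeve and Kabán (2019) obtain rates under stronger ones. The condition cannot be checked from the data, and it fails whenever the risk of disease is bounded away from zero or one. Without it, the set of compatible populations is known (Henry et al., 2014; Blanchard et al., 2016). To our knowledge, the smallest achievable loss in the index is not.

We compute that loss. Let $\rho$ be the weighted error rate of the best rule. The true accuracy of a rule is uncertain to order $\rho$, yet a rule can be *chosen* with regret of order $\rho^2$. Theorem 1 gives the exact minimax value for every weight, every nontrivial $\rho$, and every lower bound on the quality of the reference. Theorem 2 finds the sharp cost of adapting to an unknown $\rho$. Theorem 3 shows that the regret averaged over weights is of order at most $\rho^3$. Theorem 4 gives the finite-sample rate with a verified subsample.

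Several ingredients are borrowed. Correcting label errors by changing the weight is due to Natarajan et al. (2013) and Menon et al. (2015). Our calibration step is a version of the mixture proportion estimator of Blanchard et al. (2010) and Scott (2015). Randomizing to minimize regret under partial identification follows Manski (2007). The sampling terms are handled by standard arguments, as in Massart and Nédélec (2006). What is new is the analysis of the decision when the calibration is inconsistent, together with the matching lower bounds.

Section 2 sets up the problem and the estimator, and Section 3 states the main results. Section 4 evaluates the bounds numerically and Section 5 discusses their limits. All proofs are in the supplementary material that follows.

## 2 Preliminaries

### 2.1 Notations

Let $\mathbf T\in\mathbb R^p$ be the biomarkers, $D$ the disease status and $R$ the reference result. Write $P_j$ for the law of $\mathbf T$ given $D=j$, and $Q_j$ for its law given $R=j$. We assume that $\mathbf T$ and $R$ are independent given $D$. In terms of the predictive values of the reference,
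$$Q_1=\mathrm{ppv}\,P_1+(1-\mathrm{ppv})P_0,\qquad Q_0=\mathrm{npv}\,P_0+(1-\mathrm{npv})P_1 .$$
The quality of the reference is $\kappa^*=\mathrm{ppv}+\mathrm{npv}-1>0$. We observe $n$ independent subjects from each of $Q_0$ and $Q_1$. In Section 3.3 we also observe $m$ verified subjects from each of $P_0$ and $P_1$.

A rule is the set $A$ of biomarker values declared positive. Rules range over a class $\mathcal A$ of Vapnik–Chervonenkis (VC) dimension $d$, with $4\le d<\infty$, under the usual measurability conventions. The main example is the class of rules $\{\omega^T\mathbf T>c\}$ that use at most $k$ biomarkers, for which $d=O\{k\log(ep/k)\}$.

Exchanging the two groups if necessary, we take $\pi\in[1/2,1)$. The weighted error of a rule is
$$\ell(A)=\pi\{1-P_1(A)\}+(1-\pi)P_0(A),$$
and its weighted Youden index is $1-2\ell(A)$. The regret of a possibly randomized estimator is
$$\mathrm{Reg}(\hat A)=\mathbb E\,\ell(\hat A)-\inf_{A\in\mathcal A}\ell(A).$$
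The loss in the index is twice the regret.

Declaring everyone diseased gives error $1-\pi$. For $0\le\rho<1-\pi$ and $0<\kappa\le1$, let $\mathcal P(\rho,\kappa)$ consist of all populations with $\kappa^*\ge\kappa$ in which some rule has $\ell(A)\le\rho$. The minimax regret is
$$\mathcal M_{n,m}(\rho,\kappa)=\inf_{\hat A}\sup_{\mathcal P(\rho,\kappa)}\mathrm{Reg}(\hat A).$$
Throughout, we put
$$K=\frac{2\pi-1}{\pi(1-\pi)},\qquad \eta=C_0\sqrt{\frac{d\log(2n)}{n}},\qquad \xi=\frac\eta\kappa,\qquad \rho'=\rho+4\xi ,$$
where $C_0$ is a sufficiently large absolute constant. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on a positive lower bound for $1-\pi-\rho$.

### 2.2 Estimation

Solving for $P_0$ and $P_1$ gives
$$P_1=Q_1+s^*(Q_1-Q_0),\qquad P_0=Q_0-r^*(Q_1-Q_0),\tag{1}$$
where $s^*=(1-\mathrm{ppv})/\kappa^*$ and $r^*=(1-\mathrm{npv})/\kappa^*$. Note that $1+r^*+s^*=1/\kappa^*$.

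The pair $(r^*,s^*)$ is not identified. Our estimator first applies the largest correction that leaves all error rates nonnegative. It then gives part of that correction back. Let $\hat Q_0,\hat Q_1$ be the empirical distributions.

**Algorithm 1.** *Input:* a lower bound $\kappa_0\in[0,1]$ for $\kappa^*$, with the convention $1/0=\infty$.

1. Put $\alpha(A)=1-\hat Q_1(A)+\eta$, $\beta(A)=\hat Q_0(A)+\eta$ and $\Delta=1-\alpha-\beta$. Retain the rules with $\Delta(A)>0$. All minima below are over retained rules.
2. Put
$$\hat s=\min\Big\{\min_A\frac{\alpha(A)}{\Delta(A)},\ \frac1{\kappa_0}-1\Big\},\qquad \hat r=\min\Big\{\min_A\frac{\beta(A)}{\Delta(A)},\ \frac1{\kappa_0}-1-\hat s\Big\}.$$
3. Define the corrected errors $u=\alpha-\hat s\Delta$ and $v=\beta-\hat r\Delta$, and let $h=u+v$.
4. For $t\ge0$, put
$$\ell_t(A)=\pi u(A)+(1-\pi)v(A)+t\{1-h(A)\},\qquad V(t)=\min_A\ell_t(A).\tag{2}$$
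Let $A_t$ be a minimizer with the largest value of $h$.
5. Choose $\tau\ge0$ as described below and return $A_\tau$.

If a step is undefined, any rule is returned. Write $e(\tau,t)=\ell_t(A_\tau)-V(t)$. We use four choices of $\tau$.

- **Plain.** Take $\kappa_0=0$ and $\tau=0$.
- **Adaptive.** Take $\kappa_0=0$. With probability $1/2$ set $\tau=0$. Otherwise draw $\tau$ uniformly from $[0,V(0)]$.
- **Minimax.** Take $\kappa_0=\kappa$. Let $\bar t$ be the largest $t\in[0,\pi(1-\kappa)]$ with $V(t)\le\rho'$. Put $e_0=e(\bar t,0)$ and $e_1=e(0,\bar t)$. Set $\tau=\bar t$ with probability $e_1/(e_0+e_1)$, and $\tau=0$ otherwise, reading $0/0$ as $0$.
- **Verified.** Take $\kappa_0=\kappa$. Let $\hat\ell$ be the weighted error of $A_0$ on the verified subjects, with $\hat\ell=0$ if $m=0$. Let $\tau$ be the projection of $\{\hat\ell-V(0)\}/\{1-h(A_0)\}$ onto $[0,\min\{\pi(1-\kappa),(1-\pi)/2\}]$.

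Any randomization takes place once, during training, and the output is an ordinary member of $\mathcal A$. Minimizing $\ell_t$ amounts to maximizing an empirical weighted Youden index against the reference, with a modified weight.

### 2.3 Properties of the estimator

Although $(\hat r,\hat s)$ need not approach $(r^*,s^*)$, the true criterion is close to one member of the family (2).

**Lemma 1 (Calibration).** *Let the population lie in $\mathcal P(\rho,\kappa)$, with $\kappa_0\le\kappa$ and $12\xi\le1-\pi-\rho$. There is an event $\mathcal E$, of probability at least $1-1/n$, that depends only on the reference samples and not on $\pi$. On $\mathcal E$ there is a $t^*\in[0,\pi(1-\kappa_0)]$ such that*
$$V(t^*)\le\rho'\quad\text{and}\quad \ell(A)\le\ell_{t^*}(A)\le\ell(A)+4\xi\ \text{ for every retained }A.\tag{3}$$
*Moreover, if $\bar e=\mathbb E\{e(\tau,t^*)\mathbb I_{\mathcal E}\}\le C\rho'^2$, then*
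$$\mathrm{Reg}(A_\tau)\le\bar e+C(\xi\sqrt\rho+\xi^2).\tag{4}$$

The problem thus reduces to a game against one unknown number $t^*$. That number is at most $\rho'$, and it affects comparisons between good rules only through $h$, which is itself of order $\rho'$. This is the source of the quadratic regret.

## 3 The minimax regret

### 3.1 The exact value

Define
$$\Psi(\rho,\kappa)=(2\pi-1)\max_{0\le t\le\min\{\rho,\ \pi(1-\kappa)\}}\ \frac{t(\rho-t)}{(1-\pi-t)\big(\sqrt\pi+\sqrt{\pi-t}\big)^2}.\tag{5}$$

**Theorem 1 (Exact minimax regret).** *For all $\pi\in[1/2,1)$, $0\le\rho<1-\pi$, $0<\kappa\le1$ and $n\ge1$,*
$$\Psi(\rho,\kappa)\le\mathcal M_{n,0}(\rho,\kappa)\le\Psi(\rho,\kappa)+C(\xi\sqrt\rho+\xi^2).$$
*The minimax version of Algorithm 1 attains the upper bound. In particular, $\mathcal M_{n,0}(\rho,\kappa)\to\Psi(\rho,\kappa)$ as $n\to\infty$.*

The value vanishes at $\pi=1/2$, which recovers the known invariance of the classical index. For fixed $\pi>1/2$ and $\kappa<1$, expanding (5) gives
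$$\Psi(\rho,\kappa)\sim\frac{K\rho^2}{16}\qquad(\rho\to0).$$
The leading constant does not involve $\kappa$. A weak reference therefore increases the sample size required, but not the limiting loss to this order.

The lower bound already holds for threshold rules on one biomarker whose disease risk is increasing. A single-index assumption does not remove it.

The data also supply a value for $\rho$. By (1), a rule whose apparent weighted error against the reference is below $1-\pi$ has true weighted error no larger than its apparent one.

### 3.2 Adaptation

The plain and adaptive versions use neither $\rho$ nor $\kappa$.

**Theorem 2 (Sharp cost of adaptation).** *The following hold.*

*(a) Over every $\mathcal P(\rho,\kappa)$, the plain version satisfies*
$$\mathrm{Reg}\le\frac{2\pi-1}{\pi}\Big(\sqrt{1-\pi}-\sqrt{1-\pi-\rho}\Big)^2+C(\xi\sqrt\rho+\xi^2).$$

*(b) Over every $\mathcal P(\rho,\kappa)$, the adaptive version satisfies*
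$$\mathrm{Reg}\le\frac{K\rho^2}{8}\Big(1-\frac{\rho}{1-\pi}\Big)^{-3}+C(\xi\sqrt\rho+\xi^2).$$

*(c) Let $0<\rho_0\le(1-\pi)/3$ and $m=0$. For every $n$ and every estimator, there is a population with $\kappa^*\ge1-2\rho_0/\pi$ and optimal error $\ell^*\in[\rho_0,3\rho_0]$ at which $\mathrm{Reg}\ge K\ell^{*2}/8$.*

The best coefficient of $K\rho^2$ is therefore $1/16$ when $\rho$ is known and $1/8$ when it is not. The deterministic plain version achieves $1/4$. Part (a) also provides a uniform guarantee for maximal denoising, in the sense of Blanchard et al. (2016), without irreducibility.

In any one population, the quadratic worst case can occur only for a small set of weights.

**Theorem 3 (Typical weights).** *Suppose $\kappa^*\ge\kappa$ and some rule has classical Youden index at least $1-\rho$. Let $\mathrm{Reg}_\pi$ be the regret of the plain version at weight $\pi$. For every $\bar\pi\in(1/2,1)$,*
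$$\int_{1/2}^{\bar\pi}\mathrm{Reg}_\pi\,d\pi\le C(\rho^3+\xi\sqrt\rho+\xi^2),$$
*where $C$ depends only on $\bar\pi$.*

### 3.3 Finite samples and verified subjects

Put $N=\kappa^2n$ and
$$\psi=(2\pi-1)\,\rho\,\min\Big\{\rho,\ 1-\kappa,\ \sqrt{\rho/m}\Big\},$$
where the last entry is omitted if $m=0$.

**Theorem 4 (Minimax rate).** *Let $\rho\le(1-\pi)/4$, $d\le N$ and $0\le m\le N$. Then*
$$c\Big(\psi+\sqrt{\frac{\rho d}{N}}+\frac dN\Big)\le\mathcal M_{n,m}(\rho,\kappa)\le C\Big(\psi+\sqrt{\frac{\rho d\log(2n)}{N}}+\frac{d\log(2n)}{N}\Big).$$
*The verified version of Algorithm 1 attains the upper bound.*

The cost of selecting and combining biomarkers, measured by $d$, is paid by the unverified sample, whose effective size is $\kappa^2n$. The identification term $\psi$ does not depend on the number of biomarkers. Verification lowers the order of $\psi$ only once $m$ exceeds order $1/\rho$, so that the verified sample contains some errors of the best rule.

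## 4 Numerical illustration

Table 1 evaluates the bounds as $n\to\infty$, with $\pi=0.6$ and $\kappa=0.8$. The middle column uses the index reported in the dermatitis study of Sun et al. (2025). It serves only to indicate scale, since we have not checked conditional independence for those data.

The last two rows describe two shortcuts: treating the reference as correct, and replacing $\pi$ by $1/2$. Both have regret of first order in $\rho$, as shown in Section S3.

**Table 1.** Worst-case loss in the weighted Youden index.

| Optimal index at least | 0.60 | 0.78 | 0.90 |
|---|---|---|---|
| Minimax version (exact) | 0.0064 | 0.0015 | 0.0003 |
| Plain version (at most) | 0.023 | 0.0059 | 0.0012 |
| Reference treated as correct (at least) | 0.057 | 0.031 | 0.014 |
| Weight replaced by $1/2$ (at least) | 0.20 | 0.11 | 0.05 |

## 5 Discussion

An imperfect reference with unknown error rates prevents consistent maximization of the weighted Youden index when $\pi\ne1/2$. Formula (5) shows that for an accurate biomarker panel the resulting loss is small, and Algorithm 1 attains it without a model for the biomarkers.

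Three limitations remain. The guarantees concern global empirical optimizers, and we make no claim that a local solver finds them. The two sides of Theorem 4 differ by a logarithm. Finally, conditional independence is used throughout, and it is doubtful when the reference is built from the same symptoms as the panel.

## Supplementary material

### S1 Deterministic inequalities

Step 2 of Algorithm 1 ensures that $u,v\ge0$. With $\Gamma=1+\hat r+\hat s$, we also have $1-h=\Gamma\Delta>0$. Thus $\ell_t(A)$ is a convex combination of $\pi$, $1-\pi$ and $t$, and
$$\ell_t(A)\ge(1-\pi)h(A)+t\{1-h(A)\}.\tag{6}$$
Write $H(t)=h(A_t)$ and $V_0=V(0)$.

**Lemma 2.** *(a) $V$ is increasing and concave, $H$ is a nondecreasing right-continuous step function, and*
$$e(\tau,t)=\int_\tau^t\{H(x)-H(\tau)\}\,dx .$$

*(b) If $V(t)\le\rho'<1-\pi$, then $\max(t,V_0)\le\rho'$ and*
$$H(t)\le\frac{\rho'-t}{1-\pi-t}\le\frac{\rho'}{1-\pi}.$$
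*Moreover,*
$$(\pi-t)\,e(t,0)+\pi\,e(0,t)\le\frac{(2\pi-1)\,t(\rho'-t)}{1-\pi-t}.\tag{7}$$

*(c) For $0\le x<1-\pi$,*
$$H(x)-H(0)\le\frac{(2\pi-1)V_0}{\pi(1-\pi-x)}.$$

*Proof.* (a) The pair $(u,v)$ takes finitely many values. Hence $V$ is a minimum of finitely many increasing affine functions, and its right derivative is $1-H$. The formula follows from $\ell_t(A_\tau)=V(\tau)+(t-\tau)\{1-H(\tau)\}$.

(b) The first assertions follow from the monotonicity of $V$ and from (6) applied to $A_t$. For (7), let $\delta_u=u(A_t)-u(A_0)$ and $\delta_v=v(A_t)-v(A_0)$. Then
$$e(t,0)=\pi\delta_u+(1-\pi)\delta_v,\qquad e(0,t)=-(\pi-t)\delta_u-(1-\pi-t)\delta_v .$$
The left side of (7) therefore equals $(2\pi-1)t\delta_v$, and $\delta_v\le v(A_t)\le H(t)$.

(c) By (6),
$$(1-\pi)H(x)+x\{1-H(x)\}\le V(x)\le V_0+x\{1-H(0)\}.$$
Rearranging gives $(1-\pi-x)\{H(x)-H(0)\}\le V_0-(1-\pi)H(0)$. Finally, $V_0\le\pi H(0)$, so the right side is at most $(2\pi-1)V_0/\pi$. ∎

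### S2 Proof of Lemma 1

We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, it implies that, with probability at least $1-2\delta$, every set $F$ in the class satisfies
$$|\hat Q(F)-Q(F)|\le\epsilon\sqrt{Q(F)}+\epsilon^2,\qquad \epsilon^2=\frac{4\{\log S(2n)+\log(4/\delta)\}}{n}.$$
Apply this to the sets $A\setminus B$ with $A,B\in\mathcal A\cup\{\emptyset\}$, using Sauer's lemma and $\delta=1/(4n)$. We obtain an event $\mathcal E$ of probability at least $1-1/n$ on which, for $j=0,1$ and all $A,B\in\mathcal A$,
$$|(\hat Q_j-Q_j)(A)|\le\eta,\qquad |(\hat Q_j-Q_j)(A)-(\hat Q_j-Q_j)(B)|\le\eta\sqrt{Q_j(A\triangle B)}+\eta^2.\tag{8}$$
We work on $\mathcal E$.

*The truth is feasible.* Let $\tilde\alpha=1-Q_1(A)$, $\tilde\beta=Q_0(A)$ and $\tilde\Delta=1-\tilde\alpha-\tilde\beta$. By (8), both $\alpha-\tilde\alpha$ and $\beta-\tilde\beta$ lie in $[0,2\eta]$. Hence, by (1),
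$$\alpha-s^*\Delta\ge\tilde\alpha-s^*\tilde\Delta=1-P_1(A)\ge0,\qquad \beta-r^*\Delta\ge P_0(A)\ge0 .$$
So $(r^*,s^*)$ belongs to the polygon
$$0\le s\le\min_A\alpha/\Delta,\qquad 0\le r\le\min_A\beta/\Delta,\qquad 1+r+s\le1/\kappa_0 .$$
Since $\pi\ge1-\pi$, the pair $(\hat r,\hat s)$ maximizes $\lambda=\pi s+(1-\pi)r$ over this polygon. Let $\hat\lambda$ and $\lambda^*$ be the values of $\lambda$ at the two pairs, and put $t^*=(\hat\lambda-\lambda^*)/\Gamma$. Then
$$0\le t^*\le\pi(1-1/\Gamma)\le\pi(1-\kappa_0).$$

*Proof of (3).* For any rule define
$$L(A)=\pi\alpha+(1-\pi)\beta-\lambda^*\Delta=(\pi+\lambda^*)\alpha+(1-\pi+\lambda^*)\beta-\lambda^* .$$
On retained rules, $L=\ell_{t^*}$. By (1), replacing $(\alpha,\beta)$ with $(\tilde\alpha,\tilde\beta)$ in $L$ gives $\ell$. Since $1+2\lambda^*\le2/\kappa$, it follows that $\ell\le L\le\ell+4\xi$.

Fix a rule $B$ with $\ell(B)\le\rho$. Then $L(B)\le\rho'<1-\pi$. A rule with $\Delta\le0$ has $L\ge1-\pi$, so $B$ is retained and $V(t^*)\le\rho'$.

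*Proof of (4).* For any rule $A$,
$$Q_j(A\triangle B)\le(P_0+P_1)(A\triangle B)\le\frac{\ell(A)+\ell(B)}{1-\pi}.$$
Let $Z=\{\ell(A_\tau)-\ell(B)\}_+$. Since $L(A_\tau)-L(B)\le e(\tau,t^*)$, the second part of (8) gives
$$Z\le e(\tau,t^*)+C\xi(\sqrt\rho+\sqrt Z)+2\xi^2 .$$
By Jensen's inequality, $z=\mathbb E(Z\mathbb I_{\mathcal E})$ satisfies
$$z\le\bar e+C\xi(\sqrt\rho+\sqrt z)+2\xi^2.$$
When $\bar e\le C\rho'^2$, this implies $\sqrt z\le C(\sqrt\rho+\xi)$. Substituting back gives $z\le\bar e+C(\xi\sqrt\rho+\xi^2)$. The complement of $\mathcal E$ contributes at most $1/n\le\xi^2$. Letting $\ell(B)$ decrease to its infimum completes the proof. ∎

In the upper bounds below we may assume $12\xi\le1-\pi-\rho$, because otherwise $C\xi^2\ge1$.

### S3 A three-point family

Take points $z_1,z_2,z_3$ such that $\mathcal A$ picks out both $\{z_3\}$ and $\{z_2,z_3\}$. For numbers $u,v\in[0,1]$, define two distributions on these points:
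$$F_1=(0,\ u,\ 1-u),\qquad F_0=(1-v,\ v,\ 0).$$
For $0\le t<1-\pi$, *population $t$* has
$$P_0=F_0,\qquad P_1=P_1^t=(1-t/\pi)F_1+(t/\pi)F_0 .$$
We record three facts.

**(F1)** Let $t_-<t_+$. Both populations are compatible with $Q_0=F_0$ and $Q_1=P_1^{t_+}$. The reference has $\kappa^*=1$ in population $t_+$, and $\kappa^*=(\pi-t_+)/(\pi-t_-)$ in population $t_-$.

**(F2)** In population $t$, the rule $\{z_3\}$ has error $t+(\pi-t)u$. The rule $\{z_2,z_3\}$ has error $t+(1-\pi-t)v$.

**(F3)** The signed measure $\pi P_1-(1-\pi)P_0$ is nonpositive at $z_1$ and nonnegative at $z_3$. At $z_2$ it equals
$$w_t=(\pi-t)u-(1-\pi-t)v .$$
Hence one of the two rules in (F2) is optimal. A rule that includes $z_2$ has regret at least $(-w_t)_+$, and a rule that excludes it has regret at least $(w_t)_+$.

The last two rows of Table 1 come from population $0$, with $Q_0=F_0$ and $Q_1=P_1^{t}$ for $t=\pi(1-\kappa)<1-\pi$.

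- Take $\pi u=\rho$ and let $v$ increase to $(\pi-t)u/(1-\pi-t)$. Treating the reference as correct includes $z_2$, with limiting regret $(2\pi-1)t\rho/\{\pi(1-\pi-t)\}$.
- Take $(1-\pi)v=\rho$ and let $u$ increase to $v$. The classical Youden rule excludes $z_2$, with limiting regret $(2\pi-1)\rho/(1-\pi)$.

### S4 Proof of Theorem 1

*Upper bound.* On $\mathcal E$, Lemma 1 gives $t^*\in[0,\bar t]$. The average of $e(\tau,t)$ over $\tau$ is convex in $t$, since $\ell_t$ is affine and $V$ is concave. It equals $e_0e_1/(e_0+e_1)$ at both $t=0$ and $t=\bar t$. It is therefore no larger at $t^*$.

The Cauchy–Schwarz inequality and (7) give
$$\frac{e_0e_1}{e_0+e_1}\le\frac{(\pi-\bar t)e_0+\pi e_1}{(\sqrt\pi+\sqrt{\pi-\bar t})^2}\le\Psi(\rho',\kappa).\tag{9}$$
From (5), $\Psi(\rho',\kappa)\le C\rho'^2$ and $\Psi(\rho',\kappa)\le\Psi(\rho,\kappa)+C\rho'\xi$. Now apply (4).

*Lower bound.* We may assume $\Psi(\rho,\kappa)>0$. Let $t$ attain the maximum in (5), and put $v=(\rho-t)/(1-\pi-t)$. Choose $e_0,e_1>0$ with
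$$(\pi-t)e_0+\pi e_1=(2\pi-1)tv,\qquad (\pi-t)e_0^2=\pi e_1^2 .$$
The second equation is the equality case of the Cauchy–Schwarz step in (9). Hence $e_0e_1/(e_0+e_1)=\Psi(\rho,\kappa)$.

Since $t<1-\pi$, we have $e_0\le(2\pi-1)tv/(\pi-t)\le(1-\pi)v$. So $u=\{(1-\pi)v-e_0\}/\pi$ lies in $[0,1]$. Direct substitution gives $w_0=-e_0$ and $w_t=e_1$.

By (F1) and (F2), populations $0$ and $t$ both lie in $\mathcal P(\rho,\kappa)$ and generate the same data. Suppose an estimator includes $z_2$ with probability $q$. By (F3), its larger regret over the two populations is at least
$$\max\{qe_0,\ (1-q)e_1\}\ge\frac{e_0e_1}{e_0+e_1}.\qquad∎$$

### S5 Proof of Theorem 2

(a) Put $a=1-\pi$, $b=1-\pi-\rho'$ and $y=1-\pi-t^*$. Dropping the first term of (7) gives
$$e(0,t^*)\le\frac{2\pi-1}{\pi}\Big(a+b-y-\frac{ab}{y}\Big)\le\frac{2\pi-1}{\pi}(\sqrt a-\sqrt b)^2 .$$
This bound is at most $C\rho'^2$. Replacing $\rho'$ by $\rho$ changes it by at most $C\rho'\xi$. Apply (4).

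(b) Write $t=t^*$. If $V_0=0$, Lemma 2(c) shows that $H$ is constant on $[0,1-\pi)$, so $e(\tau,t)=0$. Assume $V_0>0$.

Let $\nu$ be the measure on $(0,\infty)$ formed by the jumps of $H$. By Lemma 2(a), averaging over $\tau$ gives
$$\mathbb E_\tau e(\tau,t)=\int_{(0,t]}(t-x)\,\mathbb P(\tau<x)\,\nu(dx)+\int_{(t,\infty)}(x-t)\,\mathbb P(\tau\ge x)\,\nu(dx).$$
For $x>0$,
$$\mathbb P(\tau<x)\le\frac{V_0+x}{2V_0},\qquad \mathbb P(\tau\ge x)=\frac{(V_0-x)_+}{2V_0}.$$
Both integrands are therefore at most $(t+V_0)^2/(8V_0)$. Only points $x\le\max(t,V_0)\le\rho'$ contribute. Lemma 2(c) then yields
$$\mathbb E_\tau e(\tau,t)\le\frac{(2\pi-1)(t+V_0)^2}{8\pi(1-\pi-\rho')}.$$
Also, by Lemma 2(b),
$$\rho'\ge V(t)\ge V_0+t\{1-H(t)\}\ge(t+V_0)\Big(1-\frac{\rho'}{1-\pi}\Big).$$
Together these give the leading term of (b) with $\rho'$ in place of $\rho$. Conclude as in (a).

(c) In Section S3, take $u=\rho_0/\pi$ and choose $v$ so that $w_{\rho_0/2}=0$. Then $v\le1$, and
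$$w_t=(v-u)(t-\rho_0/2),\qquad v-u=\frac{(2\pi-1)u}{1-\pi-\rho_0/2}\ge K\rho_0 .$$
Populations $0$ and $2\rho_0$ generate the same data, and both have $\kappa^*\ge1-2\rho_0/\pi$. By (F2), the first has optimal error $\rho_0$, and the second has optimal error in $[\rho_0,3\rho_0]$.

Let $q$ be the probability that the estimator includes $z_2$. If $q\ge1/4$, the regret in the first population is at least $K\rho_0^2/8$. Otherwise the regret in the second is at least
$$\tfrac34\cdot\tfrac32K\rho_0^2=K(3\rho_0)^2/8.\qquad∎$$

### S6 Proof of Theorem 3

We may assume $\rho\le(1-\bar\pi)/8$ and $\xi\le(1-\bar\pi)/64$, since the bound is otherwise trivial. The given rule has weighted error at most $\rho$ at every weight. So Lemma 1 applies at all weights up to $\pi'=\bar\pi+2\rho'$, with the same event $\mathcal E$. Because $\kappa_0=0$, the functions $u$ and $v$ do not depend on the weight.

Let $G(\pi)$ be the largest value of $h$ among the minimizers of $\pi u+(1-\pi)v$. For $\pi>1/2$, this criterion is proportional to $u+h(1-\pi)/(2\pi-1)$. The coefficient of $h$ decreases in $\pi$, so $G$ is nondecreasing. By Lemma 2(b), $G(\pi')\le C\rho'$.

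Minimizing $\ell_t$ is the same as minimizing the criterion above at weight $(\pi-t)/(1-2t)$. For $t\le1/4$, this weight lies in $[\pi,\pi+2t]$. Since $t^*\le\rho'\le1/4$, Lemma 2(a) gives
$$e(0,t^*)\le\rho'\{G(\pi+2\rho')-G(\pi)\}.$$
The integral of the right side over $(1/2,\bar\pi]$ is at most $2\rho'^2G(\pi')\le C\rho'^3$. The right side is also at most $C\rho'^2$ at each weight, so (4) applies. Integrating (4) proves the theorem. ∎

### S7 Proof of Theorem 4

*Upper bound.* Here $\rho'\le(1-\pi)/2$. On $\mathcal E$, therefore, $H(0)\le1/2$ and $t^*$ lies in the interval onto which $\tau$ is projected. We have $\ell_{t^*}(A_0)=V_0+t^*\{1-H(0)\}$, so (3) gives
$$|\tau-t^*|\le\min\big\{1-\kappa,\ 2|\hat\ell-\ell(A_0)|+8\xi\big\},\qquad \ell(A_0)\le2\rho' .$$
The verified subjects are independent of $A_0$. Given the reference samples,
$$\mathbb E|\hat\ell-\ell(A_0)|\le\min\Big\{2\ell(A_0),\ \sqrt{\ell(A_0)/m}\Big\}.$$
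Parts (a) and (c) of Lemma 2 give $e(\tau,t^*)\le2K\rho'|\tau-t^*|$. Hence $\bar e\le C\rho'^2$.

If $\xi\le\rho$, the same bounds give $\bar e\le C(\psi+\rho\xi)$. If $\xi>\rho$, they give $\bar e\le C\xi^2$. In either case (4) yields the claim.

*Lower bound: the term $\psi$.* Assume $\psi>0$, and put
$$\epsilon=\tfrac1{16}\min\Big\{\rho,\ 1-\kappa,\ \sqrt{\rho/m}\Big\},\qquad t_\pm=\rho/4\pm\epsilon .$$
In Section S3, take $u=\rho/(2\pi)$ and choose $v$ so that $w_{\rho/4}=0$. Then $v\le1$ and $v-u\ge K\rho/2$, and $w_{t_\pm}=\pm\epsilon(v-u)$.

By (F2), both populations have optimal error at most $\rho$. Since $\pi-t_-\ge1/4$, (F1) gives $\kappa^*\ge1-8\epsilon\ge\kappa$. Only the verified diseased subjects distinguish the two populations. Comparing the two mixing proportions, the Kullback–Leibler divergence between the data distributions is at most
$$\frac{4m\epsilon^2}{t_-(\pi-t_-)}\le\frac13 .$$
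By Pinsker's inequality their total variation distance is below $1/2$. By (F3), one of the two regrets is then at least $\epsilon(v-u)/4\ge c\psi$.

*Lower bound: the sampling terms.* Let $q=\lfloor d/2\rfloor-1\ge d/8$. Take $2q+2$ shattered points, and call $2q$ of them $z_i^\pm$ for $i=1,\dots,q$. For $\sigma\in\{-1,1\}^q$ and $0<g\le\mu_1\le\mu_0$, put
$$P_1(z_i^\pm)=\mu_1\pm\sigma_ig,\qquad P_0(z_i^\pm)=\mu_0\mp\sigma_ig .$$
Place the remaining mass of $P_1$ on one of the other two points, and that of $P_0$ on the other. Take $\mathrm{ppv}=\mathrm{npv}=(1+\kappa)/2$.

Changing one $\sigma_i$ interchanges two masses of each $Q_j$. These masses have the form $b\pm\kappa g$ with $b\ge\mu_1$. The squared Hellinger distance $\sum(\sqrt{Q_j}-\sqrt{Q_j'})^2$ is thus at most $4\kappa^2g^2/\mu_1$. For each $P_j$ the same bound holds with $\kappa=1$. For the whole data set the squared distance is at most $16Ng^2/\mu_1$.

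Choose $g^2=\mu_1/(64N)$, so that the total variation distance between neighboring data distributions is at most $1/2$. We use two settings.

1. Take $\mu_0=\mu_1=g=1/(64N)$. The optimal error is zero.
2. Take $\mu_1=\rho/(2q\pi)$ and $\mu_0=\rho/\{2q(1-\pi)\}$, provided $\mu_1\ge1/(64N)$. The optimal error is at most $\rho$.

In both settings $2q\mu_0\le1$, and the optimal rule includes $z_i^+$ exactly when $\sigma_i=1$. A wrong decision at $z_i^+$ costs at least $(1-\pi)g$. Average over $\sigma$ and test each coordinate against its neighbor, as in Assouad's lemma (Tsybakov, 2009). This gives regret at least $(1-\pi)qg/4$.

That quantity is at least $cd/N$ in the first setting and at least $c\sqrt{\rho d/N}$ in the second. When the second setting is unavailable, $\sqrt{\rho d/N}\le d/N$. Taking the largest of the three lower bounds completes the proof. ∎
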